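\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\sink}{u_{\mathrm{s}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Sharp Worst-Case Convergence Rates and Cutoff\\ for the Data Collection Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discrete-time queueing network in which every non-empty node of a finite connected weighted undirected graph forwards one packet per slot along a random walk, until the packet reaches a sink. Let packets be generated at $1-\delta$ times the critical rate, and let $\thit$ be the maximum hitting time of the walk. We prove that the queues converge to stationarity at a geometric rate of order at least $\delta^2/\thit$, and that they mix from the empty state in $O(\thit\delta^{-2}\log(2\thit/\delta))$ slots. From an initial state whose fluid draining time is much larger than this, they exhibit cutoff at the draining time. The order of the rate is attained on a family of star-like graphs for $\delta\le 1/2$. The order of the mixing bound is attained on the complete graph $K_n$ for $1/n\le\delta\le1/2$. Our lower bounds also show that the rate of order $\delta/\thit$ stated in the preprint that introduced the process does not hold in general.
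\end{abstract}

\section{Introduction}

We study how quickly the \emph{Data Collection Process} of Gillani, Bagchi and Vyavahare~\cite{GBV} forgets its initial state. Packets are created at the nodes of a graph by Bernoulli trials and perform random walks to a sink, but a node can transmit only once per slot. The stationary occupancy probabilities solve a Laplacian system. The process can therefore serve as a distributed solver~\cite{GB}, provided one knows how long to run it.

It is shown in~\cite{GBV} that there is a critical rate $\beta^*$ for ergodicity. For $\beta=(1-\delta)\beta^*$, Theorem~3 of that paper states a total variation bound that decays like $2^{-\delta t/(4\thit+\delta)}$, and its Corollary~1 states that the process mixes from the empty state in $O(\thit/\delta)$ slots.\footnote{These statements and numbers are those of the preprint. We have not compared them with the formulation in the journal version.} We show that both assertions fail in general, and we determine the correct worst-case orders. The rate is $\delta^2/\thit$, and the mixing time carries an additional logarithm. We also go beyond orders of magnitude. On every graph, and from every sufficiently loaded initial state, we identify the mixing time up to a factor $1+o(1)$.

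The location of the critical rate is classical for networks of Jackson type~\cite{BF}. Quantitative results concern other models. Jackson networks with exponential service are exponentially ergodic~\cite{FMMS}, and there are estimates of their spectral gap~\cite{MX} and essential spectral radius~\cite{IT}. For reflected Brownian motion in dimension $d$, under uniform assumptions on the routing, drift and variances, Blanchet and Chen~\cite{BC} obtained a relaxation time polynomial in $d$, and Banerjee and Budhiraja~\cite{BB} improved it to $O(\log^2d)$. Schulman and Sinclair~\cite{SS} relate the mixing time of exclusion with reservoirs to a hitting time, up to logarithms. Cutoff governed by the dissolution of large initial piles is known for closed mean-field zero-range processes~\cite{MS,HS}. These results do not cover the Data Collection Process, whose service is deterministic and synchronous and whose stationary law is not explicit.

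Our proof compares the process with a product-form network. Stamoulis and Tsitsiklis~\cite{ST} and Harchol-Balter and Wolfe~\cite{HW} bounded constant-service networks in this way using processor sharing, and Mitzenmacher~\cite{Mi} used convexity for related comparisons. We need a slotted, finite-time version, which we build from Kelly's quasi-reversible last-come-first-served queue~\cite{Kelly} and the Poisson splitting argument of Walrand~\cite{Wal}. Our multiplicative test functions appear in~\cite{IT}, and giving old packets low priority is the coupling idea of~\cite{GBV}. The main new step is Lemma~\ref{lem:contract}. It turns the comparison into a contraction for the electrical energy of the law of one low-priority packet, with no union bound over the nodes.

Section~\ref{sec:results} states the results. Section~\ref{sec:compare} proves the comparison, and Section~\ref{sec:rate} uses it to establish the rate of convergence and cutoff. Section~\ref{sec:lower} contains the matching lower bounds. Section~\ref{sec:future} returns to algorithms and lists some open questions.

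\section{Main results}\label{sec:results}

\subsection{The model}

Let $G=(V,E,w)$ be a connected undirected graph with $n\ge2$ nodes and positive edge weights. Its random walk has transition matrix $P_w[u,v]=w_{uv}/\deg(u)$, where $\deg(u)=\sum_v w_{uv}$. Fix a sink $\sink$ and put $S=V\setminus\{\sink\}$. Let $J\ge0$ be a non-zero vector of relative rates on $S$, and let $\lambda=\beta J$, where $\beta>0$ and $\lambda\le1$.

The state $Q_t\in\mathbb{Z}_{\ge0}^S$ lists the queue lengths. In each slot, every $u$ with $Q_t(u)>0$ sends one packet to a node drawn from $P_w[u,\cdot]$, and every $u\in S$ generates a packet with probability $\lambda(u)$. All these choices are independent. A packet that is received or generated can be sent from the next slot on, and a packet that reaches $\sink$ disappears. We write $\cP$ for the transition matrix of $(Q_t)$.

States and rates are row vectors, functions on $S$ are column vectors, and $|x|=\sum_vx(v)$. Let $P$ be the restriction of $P_w$ to $S\times S$ and let $\Gamma=(I-P)^{-1}$. Thus $\Gamma(u,v)$ is the expected number of visits to $v$ by a walk from $u$ before it reaches the sink. Let $H=\max_u\sum_v\Gamma(u,v)$ be the maximum expected hitting time of the sink. Let $\thit\ge H$ be the maximum expected hitting time over all pairs of nodes. Define
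\[
\eta=\lambda\Gamma,\qquad \beta^*=\frac1{\max_v (J\Gamma)(v)},\qquad \delta_v=1-\eta(v),\qquad \delta=\min_v\delta_v=1-\frac{\beta}{\beta^*}.
\]
A node with $\delta_v=\delta$ is a \emph{bottleneck}. We assume $\beta<\beta^*$ unless stated otherwise. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Comparison with independent geometric queues}

Call a function $a\ge0$ on $S$ \emph{superharmonic} if $Pa\le a$. The constant functions and the columns of $\Gamma$ are examples. Set $a(\sink)=0$ and
\[
F_a(x)=\prod_{u\in S}(1+a(u))^{x(u)}.
\]

\begin{theorem}\label{thm:compare}
Let $t\ge1$ and $Q_0=x+Y$, where $x$ is deterministic and the $Y(u)$ are independent Poisson variables with means $y(u)\ge0$. Suppose that $\sigma=\eta+(x+y)\Gamma/t$ has all entries less than $1$, and put $\rho(u)=\sigma(u)/(1-\sigma(u))$. Then every superharmonic $a$ satisfies
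\begin{equation}\label{eq:compare}
\E[Q_t\cdot a]\le\rho\cdot a,\qquad\text{and}\qquad
\E F_a(Q_t)\le\prod_{u\in S}\frac1{1-\rho(u)a(u)}\quad\text{if }\max_u\rho(u)a(u)<1 .
\end{equation}
The same bounds hold if the Bernoulli arrivals are replaced by Poisson arrivals with the same means.

The process has a unique stationary distribution $\pi$, and $\pi$ satisfies~\eqref{eq:compare} with $\sigma=\eta$. If instead $\beta>\beta^*$, then $|Q_t|\to\infty$ almost surely.
\end{theorem}

In particular, $\beta^*$ is the critical rate of~\cite{GBV}.

\subsection{Geometric ergodicity and cutoff}

Write $d_x(t)=\|\cP^t[x,\cdot]-\pi\|_{TV}$ and $\tmix(x,\epsilon)=\min\{t:d_x(t)\le\epsilon\}$. Two time scales govern the convergence. The first is the \emph{fluid draining time}
\[
T(x)=\max_{v\in S}\frac{(x\Gamma)(v)}{\delta_v}.
\]
The packets of $x$ require on average $(x\Gamma)(v)$ transmissions from $v$, and $v$ has spare capacity $\delta_v$ per slot. The second time scale is
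\begin{equation}\label{eq:Lambda}
\Lambda=\min\left\{\frac1\delta\sum_{v\in S}\frac{\Gamma(v,v)}{\delta_v},\ \ \frac{24H}{\delta^2}\log_2\frac{nH}{\delta}\right\}.
\end{equation}
We shall see that $1\le\Lambda\le2\thit/\delta^2$. The following is our main theorem.

\begin{theorem}\label{thm:main}
For every $G$, $\sink$, $J$, every $\beta<\beta^*$ and every initial state $x$, the following hold at integer times $t\ge0$.
\begin{enumerate}
\item If $t=T(x)+s$ with $s>0$, then
\[
d_x(t)\le C\exp\Big(-\frac{cs^2}{\Lambda t}\Big)+C\Big(\frac{\thit}{\delta}\Big)^3\exp\Big(-\frac{cs}{\Lambda}\Big).
\]
\item If $t=T(x)-s$ with $s>0$, then $d_x(t)\ge1-10\Lambda T(x)/s^2$.
\end{enumerate}
\end{theorem}

Hence $d_x(t)$ decays at a geometric rate of at least $c/\Lambda\ge c\delta^2/\thit$ from every $x$. Solving the two inequalities for $s$ locates the mixing time.

\begin{corollary}\label{cor:mix}
For every $x$ and every $\epsilon\in(0,1)$,
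\[
-4\sqrt{\frac{\Lambda T(x)}{1-\epsilon}}\ \le\ \tmix(x,\epsilon)-T(x)\ \le\ C\sqrt{\Lambda T(x)\log\frac2\epsilon}+C\Lambda\log\frac{2\thit}{\delta\epsilon}.
\]
In particular $\tmix(0,\epsilon)\le C\thit\delta^{-2}\log(2\thit/(\delta\epsilon))$. Along any sequence of networks and initial states with $T(x)/(\Lambda\log(2\thit/\delta))\to\infty$ there is cutoff: $\tmix(x,\epsilon)/T(x)\to1$ for each fixed $\epsilon$.
\end{corollary}

The parameter $\Lambda$ can be far smaller than $\thit/\delta^2$. On a wheel with the sink at the hub, $H=3$ and $\Lambda=O(\delta^{-2}\log(n/\delta))$, although $\thit\ge(n-1)/2$.

\subsection{Matching lower bounds}

Let $\gamma=\liminf_{t\to\infty}(-t^{-1}\log d_0(t))$ be the geometric rate from the empty state. On a regular graph we call $J(v)=P_w[\sink,v]$ the \emph{balanced} source vector.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item On any graph, let $v$ be a bottleneck with $g=\Gamma(v,v)>1$, and put $\theta=\delta/((1-\delta)(g-1))$. Then $\gamma\le g\theta^2(2+g\theta)^2$. In particular, $\gamma\le256\,\delta^2/g$ if $g\ge2$ and $\delta\le1/2$.
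\item Every connected regular simple graph with unit weights and $n\ge8$ has a choice of sink for which, with balanced sources and any $\delta\le1/2$, we have $d_0(t)\ge c$ for all $t\le c\,\thit/\delta^2$.
\item On $K_n$ with balanced sources and any $\delta\le1/2$, we have $d_0(t)\ge1-Cn^{-1/2}\log n$ for all $t\le n\log n/(100\,\delta^2)$.
\end{enumerate}
\end{theorem}

The condition $g>1$ says only that $v$ has a neighbor other than the sink. On every such network $\gamma$ has order $\delta^2$ as $\delta\to0$, so a rate linear in $\delta$ is impossible. If $v$ is the only bottleneck and $g\ge2$, then $\delta^2\Lambda\to g$. In that case $c\delta^2/g\le\gamma\le C\delta^2/g$ for all sufficiently small $\delta$.

To see that $\delta^2/\thit$ is the exact worst-case order, take a star on $n\ge4$ nodes whose only source is the center and whose sink is a leaf. Join two other leaves, so that the walk is aperiodic as required in~\cite{GBV}. The center is the bottleneck, $g=n-1$, and $\thit\le4n$. Hence $\gamma=\Theta(\delta^2/\thit)$, uniformly in $n$ and $\delta\le1/2$.

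On $K_n$ we have $\thit=n-1$. For balanced sources, large $n$ and $1/n\le\delta\le1/2$, part 3 and Corollary~\ref{cor:mix} give $\tmix(0,1/4)=\Theta(\thit\delta^{-2}\log(\thit/\delta))$. So the logarithm is needed even at $\delta=1/2$.

\section{Comparison with a product-form network}\label{sec:compare}

In this section we allow arbitrary schedules of external arrivals, independent of the routing choices. We first develop a coupling, then construct the comparison network, and then prove Theorem~\ref{thm:compare}.

\subsection{Low-priority packets}

Take a copy $(Q_t)$ of the process, called the \emph{background}, and add some extra packets. Each extra packet carries an independent \emph{route}, which is a random walk from its entry node stopped at the sink. Whenever the background queue at a node is empty, one extra packet at that node, if there is one, takes the next step of its route. The background is unaffected, and the total is a Data Collection Process with the combined arrivals. In particular, the process is stochastically increasing in its initial state and its arrivals.

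We use the following \emph{no-overtaking rule}, which is immediate by induction on time. Suppose two packets have the same route, and whenever they are at the same position along it and the first moves, so does the second. If the second does not start behind the first, then it is never behind.

A single extra packet is called \emph{tagged}. Let $B_r$ be the diagonal matrix with entries $\one_{\{Q_r(v)=0\}}$. Given the background, the position of a tagged packet present from time $0$ evolves by the substochastic matrix
\[
K_t=(I-B_0+B_0P)\cdots(I-B_{t-1}+B_{t-1}P).
\]
Let $e_z$ be the unit vector at $z$. Then $p_t(x,z)=\E_x|e_zK_t|$ is the probability that a tagged packet started at $z$ is still present at time $t$. The coupling gives
\begin{equation}\label{eq:tag}
\|\cP^t[x+e_z,\cdot]-\cP^t[x,\cdot]\|_{TV}\le p_t(x,z)=\E_{x+e_z}|Q_t|-\E_x|Q_t|.
\end{equation}
By no-overtaking, $p_t(x,z)$ is non-decreasing in $x$. It is also superharmonic in $z$, as one sees by starting a second packet one step further along the same route.

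Let $a$ be superharmonic, so that $a=\Gamma f$ with $f=(I-P)a\ge0$. The \emph{load} of an extra packet is the sum of $f$ over the rest of its route, including its current position. It can only decrease as the packet advances. Given the background and all moves so far, the loads are independent, and a packet at $u$ has mean load $a(u)$. An extra packet is never ahead of a tagged packet with the same route. So if extra packets with mean configuration $y$ are added at time $0$, independently of the background, their configuration $Y_t$ satisfies
\begin{equation}\label{eq:ghost}
\E[Y_t\cdot a]\ge\E[yK_ta].
\end{equation}

\begin{lemma}\label{lem:convex}
Let $a$ be superharmonic, and let the numbers of external arrivals at the different nodes and times $0,\dots,t$ be independent and either bounded or Poisson. Replacing a constant or Bernoulli number of arrivals by a Poisson number with the same mean does not decrease $\E F_a(Q_t)$.
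\end{lemma}

\begin{proof}
Let $Q^{(k)}$ be the process in which the number in question equals $k$, and put $\varphi(k)=\E F_a(Q_t^{(k)})$. Adding a tagged packet gives
\[
\varphi(k+1)-\varphi(k)=\E[F_a(Q^{(k)}_t)\,\ell_k],
\]
where $\ell_k$ is its load at time $t$. Couple the backgrounds so that $Q^{(k)}\le Q^{(k+1)}$, and use the same route for both tagged packets. Then $\ell_k\le\ell_{k+1}$ by no-overtaking, so $\varphi$ is convex. The constant case follows from Jensen's inequality. The Bernoulli case follows from $\varphi(k)\ge\varphi(0)+k(\varphi(1)-\varphi(0))$.
\end{proof}

\subsection{The batch network}

In the \emph{batch network}, the packets that reach a node at the same time form a batch. In each slot a node gives one unit of service to its newest unfinished batch. A batch of $k$ packets is released when it has received $k$ units. Its packets then move independently according to $P_w$. Let $X_t(v)$ be the number of packets at $v$.

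\begin{lemma}\label{lem:batch}
Start the batch network empty, with independent Poisson arrivals of mean $\lambda'(v)$ at each node $v$ in each slot. Suppose that $\sigma=\lambda'\Gamma$ has all entries less than $1$, and let $\rho=\sigma/(1-\sigma)$. If $a\ge0$ and $\max_u\rho(u)a(u)<1$, then
\[
\lim_{t\to\infty}\E F_a(X_t)=\prod_u(1-\rho(u)a(u))^{-1}.
\]
\end{lemma}

\begin{proof}
The state of a node consists of the size $A$ of the batch that has just arrived and a stack $\mathsf{s}$ of pairs $(k,j)$ with $1\le j<k$. Such a pair is a batch of size $k$ that needs $j$ more units. One slot of service maps $(\mathsf{s},A)$ to a new stack $\mathsf{s}'$ and an output $D$ as follows.
\[
\begin{array}{lll}
A\ge2: & \text{push }(A,A-1), & D=0;\\
A=1: & \mathsf{s}'=\mathsf{s}, & D=1;\\
A=0,\ \text{top pair }(k,j)\text{ with }j\ge2: & \text{replace it by }(k,j-1), & D=0;\\
A=0,\ \text{top pair }(k,1): & \text{remove it}, & D=k;\\
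A=0,\ \mathsf{s}\text{ empty}: & \mathsf{s}'=\mathsf{s}, & D=0.
\end{array}
\]
This map is a bijection. Indeed, $D=1$ and $D\ge2$ identify the second and fourth cases. When $D=0$, the remaining cases correspond to $\mathsf{s}'$ having top pair $(k,k-1)$, having top pair $(k,j)$ with $j<k-1$, or being empty.

Fix $v$, write $\sigma$ for $\sigma(v)$, and give a stack the weight $\omega(\mathsf{s})=\prod_{(k,j)\in\mathsf{s}}\sigma^k/k!$. In all five cases
\[
\omega(\mathsf{s})\,\sigma^A/A!=\omega(\mathsf{s}')\,\sigma^D/D!.
\]
Let $|\mathsf{s}|$ be the number of packets in $\mathsf{s}$. For $0\le z<1/\sigma$,
\begin{equation}\label{eq:gf}
\sum_{\mathsf{s}}\omega(\mathsf{s})z^{|\mathsf{s}|}=\Big(1-\sum_{k\ge2}(k-1)\frac{(\sigma z)^k}{k!}\Big)^{-1}=\frac{e^{-\sigma z}}{1-\sigma z}.
\end{equation}
Taking $z=1$ shows that $\omega$ can be normalized. If $\mathsf{s}$ has the normalized law and $A$ is an independent Poisson$(\sigma)$ variable, then $(\mathsf{s}',D)$ has the same law as $(\mathsf{s},A)$.

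Now give all nodes these laws independently. By Poisson splitting, the next batches are independent Poisson variables with mean vector $\sigma P+\lambda'=\sigma$, and they are independent of the new stacks. So this product law $\hat\pi$ is stationary. By~\eqref{eq:gf}, under $\hat\pi$ the number $|\mathsf{s}|+A$ has generating function $(1-\sigma)/(1-\sigma z)$. At $z=1+a(v)$ this equals $(1-\rho(v)a(v))^{-1}$.

The empty state is reachable from every state and has positive holding probability. Hence the law at time $t$ converges to $\hat\pi$. By stationarity it is bounded by $\hat\pi/\hat\pi(\text{empty})$, so dominated convergence finishes the proof.
\end{proof}

\begin{lemma}\label{lem:delay}
Let $A_v(r)$ count the external arrivals at $v$ up to time $r$ in a Data Collection Process $Q$, including the initial packets. Let $X$ be either a Data Collection Process or an initially empty batch network, with corresponding counts $\hat A(r)\le A(r)$ for $r\le t$ and $\hat A(t)=A(t)$. Then $\E F_a(Q_t)\le\E F_a(X_t)$ for every superharmonic $a$.
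\end{lemma}

\begin{proof}
Condition on both arrival schedules. Give each node $u$ an independent list $\xi_{u,1},\xi_{u,2},\dots$ of i.i.d.\ destinations with law $P_w[u,\cdot]$. In both networks, the $j$th packet to leave $u$ goes to $\xi_{u,j}$. Let $R_{uv}(k)$ count the entries equal to $v$ among the first $k$. The cumulative departures of $Q$ satisfy $D(0)=0$ and
\[
D_v(r+1)=\min\Big\{D_v(r)+1,\ A_v(r)+\sum_uR_{uv}(D_u(r))\Big\}.
\]
In $X$, the cumulative service $\hat U$ and cumulative departures $\hat D$ satisfy $\hat U(0)=0$, $\hat D\le\hat U$ and
\[
\hat U_v(r+1)=\min\Big\{\hat U_v(r)+1,\ \hat A_v(r)+\sum_uR_{uv}(\hat D_u(r))\Big\}.
\]
By induction, $\hat D(r)\le\hat U(r)\le D(r)$ for $r\le t$. Moreover,
\[
F_a(Q_t)=F_a(A(t))\prod_u\prod_{j\le D_u(t)}\frac{1+a(\xi_{u,j})}{1+a(u)},
\]
and $F_a(X_t)$ is the same expression with $\hat D$ in place of $D$.

First run $X$ to time $t$, revealing only the entries that it uses. Then run $Q$, revealing further entries one at a time as they are needed. Each new entry is selected on the basis of what is already revealed. It multiplies the product by a factor with conditional mean $(1+Pa(u))/(1+a(u))\le1$. After at most $nt$ such steps the product has changed from $F_a(X_t)$ to $F_a(Q_t)$. The lemma follows by optional stopping.
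\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
By Lemma~\ref{lem:convex}, we may assume that the initial state is Poisson with mean $x+y$ and that all arrivals are Poisson. Delay each initial packet to an independent uniform time in $\{1,\dots,t\}$. This produces a process $Q'$ that starts empty and has Poisson arrivals of mean $\lambda'=\lambda+(x+y)/t$. Extend it beyond time $t$ with the same arrival law, and let $X$ be the batch network with these arrivals. As $Q'$ starts empty, its law is stochastically increasing in time. Two applications of Lemma~\ref{lem:delay} give
\[
\E F_a(Q_t)\le\E F_a(Q'_t)\le\E F_a(Q'_r)\le\E F_a(X_r)\qquad(r\ge t).
\]
Letting $r\to\infty$ and using Lemma~\ref{lem:batch} proves the second bound in~\eqref{eq:compare}. The first follows from $F_{\theta a}(Q_t)\ge1+\theta\,Q_t\cdot a$ as $\theta\downarrow0$.

Started from $0$, the laws of $Q_t$ increase stochastically, and they are tight by~\eqref{eq:compare} with $a=1$. Their limit $\pi$ is stationary and inherits the bounds. Since $\lambda\le\eta<1$, the state $0$ is reachable from every state. So $\pi$ is unique and $\pi(0)>0$.

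Finally, put $W_v(x)=(x\Gamma)(v)$. For any $\beta$,
\begin{equation}\label{eq:drift}
\E[W_v(Q_{t+1})-W_v(Q_t)\mid Q_t]=\eta(v)-\one_{\{Q_t(v)>0\}}.
\end{equation}
The increments are bounded. If $\beta>\beta^*$, then $\eta(v)>1$ for some $v$, and $W_v(Q_t)\to\infty$ by the strong law for martingales.
\end{proof}

Averaging~\eqref{eq:drift} over $\pi$ recovers the identity $\pi(Q(v)>0)=\eta(v)$ of~\cite{GBV}.

\section{Geometric rate of convergence}\label{sec:rate}

We prove Theorem~\ref{thm:main} by showing that a tagged packet leaves at rate at least $c/\Lambda$. We begin with the potential theory that is needed.

\subsection{Estimates for the Green matrix}

We use standard facts about walks on networks~\cite{LPW}. The matrix $\Gamma(u,v)/\deg(v)$ is symmetric and positive definite, and $\Gamma(u,v)\le\Gamma(v,v)$. Also $\Gamma(v,v)/\deg(v)$ is the effective resistance between $v$ and $\sink$, so the commute time identity gives
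\begin{equation}\label{eq:commute}
\frac{\Gamma(v,v)}{\deg(v)}\le\frac{2\thit}{\sum_{u\in V}\deg(u)}.
\end{equation}
Hence $n-1\le\sum_v\Gamma(v,v)\le2\thit$, and $1\le\Lambda\le2\thit/\delta^2$.

A \emph{potential} is a row vector $\sigma=\mu\Gamma$ with $\mu\ge0$. It satisfies $\sigma P\le\sigma$. Put $\kappa=\delta/(8nH)$. The first part of the next lemma is the classical domination principle.

\begin{lemma}\label{lem:green}
\begin{enumerate}
\item If $\nu\ge0$, $\sigma$ is a potential, and $\nu\Gamma\le\sigma$ on the support of $\nu$, then $\nu\Gamma\le\sigma$ everywhere.
\item Every potential $\sigma\le1$ satisfies $\sum_u\sigma(u)\Gamma(u,v)/\delta_u\le\delta\Lambda\max\{\sigma(v),\kappa\}$ for all $v$.
\item The numbers $q_v=\exp(-\delta\delta_v\Lambda/\Gamma(v,v))$ satisfy $q_v\le1/e$ and $\sum_vq_v\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The vector $f=(\nu\Gamma-\sigma)^+$ vanishes on the support of $\nu$. Off the support, $\nu\Gamma-\sigma\le(\nu\Gamma-\sigma)P$. Thus $f\le fP$, and so $f\le fP^k\to0$.

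(2) Part 1 with $\nu=\sigma(u)e_u/\Gamma(u,u)$ gives $\sigma(u)\Gamma(u,v)\le\Gamma(u,u)\sigma(v)$. This proves the claim when $\Lambda$ is the first expression in~\eqref{eq:Lambda}.

For the second expression, let $i=\lceil\log_2(n/\kappa)\rceil\le6\log_2(nH/\delta)$ and $k=i\lceil2H\rceil\le3Hi$. By Markov's inequality and the Markov property, a walk avoids the sink for $k$ steps with probability at most $2^{-i}$. Therefore
\[
(\sigma\Gamma)(v)=\sum_{j\ge0}(\sigma P^j)(v)\le k\sigma(v)+nH2^{-i}\le4Hi\max\{\sigma(v),\kappa\}.
\]
Now use $\delta_u\ge\delta$.

(3) For the first expression, $q_v=e^{-1/b_v}\le\min\{1/e,b_v\}$, where the numbers $b_v=\Gamma(v,v)/(\delta\delta_v\Lambda)$ sum to $1$. For the second, $\Gamma(v,v)\le H$ gives $q_v\le n^{-24}$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $t>T(x)$ and $\alpha=1-T(x)/t$. For all $r\ge0$,
\[
\Pr\nolimits_x\big[T(Q_t)>(8+4r)\Lambda/\alpha\big]\le e^{-r}.
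\]
The same bound holds under $\pi$ with $\alpha=1$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:compare} with $y=0$. Then $1-\sigma(u)\ge\alpha\delta_u$, so $\rho(u)\le\sigma(u)/(\alpha\delta_u)$. Fix $v$ and take $a=\theta\Gamma(\cdot,v)$ with $\theta=\alpha\delta/(2\Gamma(v,v))$. Both $a(u)$ and $\rho(u)a(u)$ are at most $1/2$. By Lemma~\ref{lem:green}(2),
\[
\E e^{\theta W_v(Q_t)/2}\le\E F_a(Q_t)\le e^{2\rho\cdot a}\le e^{2\theta\delta_v\Lambda/\alpha}.
\]
Markov's inequality gives
\[
\Pr\big[W_v(Q_t)>(8+4r)\delta_v\Lambda/\alpha\big]\le q_v^{1+r}\le q_ve^{-r}.
\]
Sum over $v$. The proof for $\pi$ is identical.
\end{proof}

\subsection{Contraction of the energy}

For row vectors $\nu,\nu'$ define the inner product
\[
\cE(\nu,\nu')=\sum_{u,v\in S}\nu(u)\frac{\Gamma(u,v)}{\deg(v)}\nu'(v),\qquad \cE(\nu)=\cE(\nu,\nu).
\]

\begin{lemma}\label{lem:contract}
If $t\ge4T(x)+72\Lambda$, then every $\nu\ge0$ satisfies $\E_x\cE(\nu K_t)\le\frac34\cE(\nu)$.
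\end{lemma}

\begin{proof}
We first prove a contraction for one reference vector. Put $\mu=\lambda+x/t+\kappa\one$ and $\sigma=\mu\Gamma$. Since $\Gamma(u,v)\le H$,
\[
\kappa\le\sigma(v)\le\eta(v)+\delta_v/4+\delta/8<1.
\]
Add to the background a Poisson configuration of extra packets with mean $y=\delta t\mu/8$. The vector $\sigma'=\eta+(x+y)\Gamma/t$ satisfies $\sigma'(u)\le\frac98\sigma(u)$ and $1-\sigma'(u)\ge\delta_u/2$. Apply~\eqref{eq:ghost}, Theorem~\ref{thm:compare} for the total process, and Lemma~\ref{lem:green}(2), with $a=\Gamma(\cdot,v)$. They give
\[
\E_x(yK_t\Gamma)(v)\le\frac94\sum_u\frac{\sigma(u)\Gamma(u,v)}{\delta_u}\le\frac94\delta\Lambda\sigma(v).
\]
Dividing by $\delta t/8$,
\begin{equation}\label{eq:reference}
\E_x(\mu K_t\Gamma)(v)\le\frac{18\Lambda}{t}\sigma(v)\le\frac14\sigma(v)\qquad(v\in S).
\end{equation}

Next we pass from $\mu$ to $\nu$. For a diagonal $0$--$1$ matrix $B$,
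\[
(I-B+BP)\Gamma=\Gamma-B=\Gamma(I-B+PB).
\]
Consequently $K_t\Gamma\le\Gamma$ entrywise, and $K_t\Gamma=\Gamma\tilde K_t$ for a non-negative matrix $\tilde K_t$. The first property and the symmetry of $\cE$ imply
\begin{equation}\label{eq:energy}
\cE(\nu K_t)\le\cE(\nu,\nu K_t)=\cE(\nu K_t,\nu)=\sum_v(\nu K_t\Gamma)(v)\frac{\nu(v)}{\deg(v)}.
\end{equation}

Let $h(v)=(\nu\Gamma)(v)/\sigma(v)$. For each $v$, split $\nu=\nu_v^-+\nu_v^+$, where $\nu_v^-$ is the restriction of $\nu$ to $\{u:h(u)\le h(v)\}$. On the support of $\nu_v^-$ we have $\nu_v^-\Gamma\le\nu\Gamma\le h(v)\sigma$. By Lemma~\ref{lem:green}(1), $\nu_v^-\Gamma\le h(v)\mu\Gamma$ everywhere. Multiplying by $\tilde K_t$ and using~\eqref{eq:reference},
\[
\E_x(\nu_v^-K_t\Gamma)(v)\le\tfrac14h(v)\sigma(v)=\tfrac14(\nu\Gamma)(v).
\]
For the other part we use only $\nu_v^+K_t\Gamma\le\nu_v^+\Gamma$. Substituting in~\eqref{eq:energy},
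\[
\E_x\cE(\nu K_t)\le\frac14\cE(\nu)+\sum_{u,v:\ h(u)>h(v)}\nu(u)\frac{\Gamma(u,v)}{\deg(v)}\nu(v).
\]
The summand is non-negative and symmetric in $u$ and $v$, so the last sum is at most $\cE(\nu)/2$.
\end{proof}

\begin{lemma}\label{lem:survive}
If $t\ge8T(x)$, then $p_t(x,z)\le3\sqrt{\thit}\,e^{-ct/\Lambda}$ for every $z\in S$.
\end{lemma}

\begin{proof}
Define stopping times of the background by $t_0=0$ and $t_{j+1}=t_j+\ell_j$, where $\ell_j=\lceil4T(Q_{t_j})+72\Lambda\rceil$. Let $\nu_r=e_zK_r$. Lemma~\ref{lem:contract} and the strong Markov property give $\E\,\cE(\nu_{t_j})\le(3/4)^j\cE(e_z)$.

To convert energy into mass, put $b(v)=w_{v\sink}$, with $b(v)=0$ if $v$ is not adjacent to the sink. Every walk reaches the sink, so $\sum_v\Gamma(u,v)b(v)/\deg(v)=1$ for all $u$. Thus $|\nu|=\cE(\nu,b)$ and $\cE(b)=|b|\le\deg(\sink)$. By~\eqref{eq:commute}, $\deg(\sink)\cE(e_z)\le2\thit$. The Cauchy--Schwarz inequality now yields
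\[
\E|\nu_{t_j}|\le\sqrt{2\thit}\,(3/4)^{j/2}.
\]

It remains to control $t_j$. Lemma~\ref{lem:tail} applies to each block with $\alpha\ge3/4$. So for $j\ge1$, given the history up to $t_{j-1}$, the length $\ell_j$ exceeds $(116+22r)\Lambda$ with probability at most $e^{-r}$. The conditional expectation of $e^{\ell_j/(44\Lambda)}$ is therefore at most $2e^{116/44}\le e^4$. Also $\ell_0\le t/2+73\Lambda$. Markov's inequality gives
\[
\Pr[t_j>t]\le\exp\big(4j-t/(88\Lambda)\big).
\]
Since $|\nu_r|$ is non-increasing, $p_t(x,z)\le\Pr[t_j>t]+\E|\nu_{t_j}|$. Take $j=\lfloor t/(704\Lambda)\rfloor$.
\end{proof}

\subsection{Convergence and cutoff}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Let $x'$ be a state with $T(x')\le k/8$. Then $|x'|\le\sum_vW_v(x')\le nk$. Add its packets one at a time to the empty state. Every intermediate state has draining time at most $k/8$, so~\eqref{eq:tag} and Lemma~\ref{lem:survive} give
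\begin{equation}\label{eq:good}
\|\cP^k[x',\cdot]-\cP^k[0,\cdot]\|_{TV}\le3nk\sqrt{\thit}\,e^{-ck/\Lambda}\le C(\thit/\delta)^3e^{-ck/(2\Lambda)}.
\end{equation}
In the last step we used $ke^{-ck/(2\Lambda)}\le C\Lambda$, $n\le3\thit$ and $\Lambda\le2\thit/\delta^2$.

The claim is trivial for $s<2$ if $C$ is large enough. Otherwise put $k=\lfloor s/2\rfloor\ge s/4$. At time $t-k$, Lemma~\ref{lem:tail} applies with $\alpha\ge s/(2t)$. Hence both $\Pr_x[T(Q_{t-k})>k/8]$ and $\pi(T>k/8)$ are at most
\[
\exp\big(2-s^2/(256\Lambda t)\big).
\]
Compare the process with a stationary copy from time $t-k$ on. Outside these two events, apply~\eqref{eq:good} to both states. This proves part 1.

(2) Write $T=T(x)$, and choose $v$ with $W_v(x)=\delta_vT$. By~\eqref{eq:drift},
\[
W_v(Q_t)\ge\delta_vT-\delta_vt+M_t=\delta_vs+M_t,
\]
where $M$ is the martingale part of $W_v(Q)$, with $M_0=0$. Let $h=\Gamma(\cdot,v)$, and let $D(t)$ be the vector of cumulative departures. The choices within a slot are independent, so
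\[
\Var\,M_t\le\E D(t)\cdot\big(P(h^2)-(Ph)^2\big)+t\lambda\cdot h^2 .
\]
Since $\E Q_t=x+t\lambda-\E D(t)(I-P)$, we have $\E D(t)\le\zeta:=(x+t\lambda)\Gamma$. Also $\zeta P=\zeta-x-t\lambda$, and $Ph$ equals $h$ minus the indicator of $v$. Therefore
\[
\Var\,M_t\le\zeta\cdot\big(h^2-(Ph)^2\big)=\zeta(v)(2\Gamma(v,v)-1)\le2\delta_v^2\Lambda T.
\]
Here we used $\zeta(v)=\delta_vT+\eta(v)t\le T$, and $\Gamma(v,v)\le\delta_v^2\Lambda$ from Lemma~\ref{lem:green}(3).

Chebyshev's inequality gives $\Pr_x[W_v(Q_t)<\delta_vs/2]\le8\Lambda T/s^2$. On the other hand, $\E_\pi W_v\le\delta\Lambda$ by Theorem~\ref{thm:compare} and Lemma~\ref{lem:green}(2). Thus $\pi(W_v\ge\delta_vs/2)\le2\Lambda/s\le2\Lambda T/s^2$, and part 2 follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
If $t\le T(x)-4\sqrt{\Lambda T(x)/(1-\epsilon)}$ and $T(x)>0$, then part 2 of the theorem gives $d_x(t)>\epsilon$. For the upper bound, the two terms in part 1 are each at most $\epsilon/2$ once $s^2\ge C\Lambda(T(x)+s)\log(2/\epsilon)$ and $s\ge C\Lambda\log(2\thit/(\delta\epsilon))$. The remaining assertions follow from the two bounds.
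\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The geometric rate}

The idea is that very fast convergence would give $\pi$ an exponential moment that it cannot have.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Let $h=\Gamma(\cdot,v)$ and $F=F_{\theta h}$. A transmission from a node $u\ne v$ multiplies $F$ by a factor of mean $1$. A transmission from $v$ multiplies it by a factor of mean $(1+\theta(g-1))/(1+\theta g)$. The arrivals multiply it by a factor of mean at least $1+\theta\eta(v)$. Our choice of $\theta$ makes
\[
(1+\theta\eta(v))(1+\theta(g-1))=1+\theta g.
\]
Hence $\cP F\ge F$, with strict inequality at the state $0$. Since $\pi(0)>0$, this forces $\E_\pi F=\infty$.

Put $\theta'=\theta(2+g\theta)$, so that $F^2\le F_{\theta'h}$. We claim that
\begin{equation}\label{eq:growth}
\E_0F_{\theta'h}(Q_t)\le C_1\exp(g\theta'^2t),
\end{equation}
where $C_1<\infty$ depends on the network but not on $t$. By Lemma~\ref{lem:convex} we may take the arrivals to be Poisson. Let $r=\min\{1,g\theta'\}$. Split the arrivals into a background of rate $(1-r)\lambda$ and extra packets of rate $r\lambda$.

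Bound the load of each extra packet by the load of its entire route, which is independent of the background. The extra packets then contribute a factor of at most
\[
\exp(tr\theta'\lambda\cdot h)\le\exp(g\theta'^2t).
\]
If $r=1$, the background is empty. Otherwise Theorem~\ref{thm:compare} bounds its contribution uniformly in $t$, because it has $\rho(u)<1/r$ while $\theta'h(u)\le r$. This proves~\eqref{eq:growth}.

Suppose that $\gamma>\gamma'>g\theta'^2$. By Cauchy--Schwarz and~\eqref{eq:growth},
\begin{align*}
|\E_0F(Q_{t+1})-\E_0F(Q_t)|
&\le\big(2d_0(t)+2d_0(t+1)\big)^{1/2}\big(\E_0F(Q_t)^2+\E_0F(Q_{t+1})^2\big)^{1/2}\\
&=O\big(e^{-(\gamma'-g\theta'^2)t/2}\big).
\end{align*}
This is summable, so $\E_0F(Q_t)$ is bounded. Fatou's lemma gives $\E_\pi F<\infty$, a contradiction. Hence $\gamma\le g\theta'^2$. If $g\ge2$ and $\delta\le1/2$, then $\theta\le4\delta/g$ and $g\theta\le2$, which gives the last assertion.
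\end{proof}

\subsection{Regular graphs}

From now on $G$ is simple and regular with unit weights, the sources are balanced, and $m=n-1$. Then $P$ and $\Gamma$ are symmetric, and $\one(I-P)=J$. Thus $\eta=\beta\one$, $\beta^*=1$ and $\beta=1-\delta$.

Let $\iota$ be the indicator row vector of the empty queues of a state $x$. The mean increment of the state from $x$ is $\omega=(\iota-\delta\one)(I-P)$. For a symmetric positive semidefinite matrix $N$, put $L_N(x)=xNx^T$. Independence within a slot shows that the drift $\cD_N=\cP L_N-L_N$ is
\begin{equation}\label{eq:quad}
\begin{split}
\cD_N(x)={}&2\omega Nx^T+\omega N\omega^T+\sum_{u:\,x(u)>0}\Big(\sum_vP(u,v)N(v,v)-(PNP)(u,u)\Big)\\
&+\sum_u\lambda(u)(1-\lambda(u))N(u,u).
\end{split}
\end{equation}
All terms except the first are non-negative. By Theorem~\ref{thm:compare}, $\pi$ has finite moments, so $\E_\pi\cD_N=0$. For $N=\Gamma$ the first term is $-2\delta|x|$, and $P\Gamma P=\Gamma-I-P$.

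\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Choose $\sink$ and $z$ so that the expected hitting time from $z$ to $\sink$ is $\thit$. The function $h=\Gamma(\cdot,z)$ has sum $\thit$, and $h\le\Gamma(z,z)\le2\thit/n$ by~\eqref{eq:commute}. Hence the set $A=\{v:h(v)\ge\thit/(2n)\}$ has $|A|\ge n/4$.

Let $\Pi(u,v)$ be the probability that a walk from $u$ enters $A$ before the sink and first does so at $v$, with time $0$ allowed. Let $h_A$ be the vector of row sums of $\Pi$. We use the statistic $Z(x)=x\cdot h_A$.

The columns of $\Pi\Gamma$ and $\Gamma$ indexed by $A$ agree. So $N=\Pi\Gamma\Pi^T=\Gamma\Pi^T$ is symmetric, positive semidefinite and entrywise non-negative. It satisfies
\[
(I-P)N=\Pi^T,\qquad N-PNP=\Pi^T+P\Pi,\qquad \lambda N=\beta h_A^T .
\]
The first identity bounds the first term of~\eqref{eq:quad} below by $-2\delta Z(x)$. The third gives $\lambda(u)N(u,u)\le\beta$. Each queue is non-empty with $\pi$-probability $\beta$, and $\beta\one P+\lambda=\beta\one$. Averaging~\eqref{eq:quad} over $\pi$ therefore gives
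\[
2\delta\,\E_\pi Z\ge\beta\,\mathrm{tr}(N-PNP)-\sum_u\lambda(u)^2N(u,u)\ge\beta|A|-\beta^2\ge n/16.
\]
Theorem~\ref{thm:compare} with the constant function $a=\delta/(2n)$ gives $\E_\pi Z^2\le\E_\pi|Q|^2\le Cn^2/\delta^2$. By the Paley--Zygmund inequality, $\pi(Z\ge n/(64\delta))\ge c_0$ for a universal $c_0>0$.

In the other direction, \eqref{eq:quad} gives $\cD_\Gamma\le2m+\mathrm{tr}(\Gamma-P\Gamma P)=3m$. So $\E_0L_\Gamma(Q_t)\le3nt$. As $h$ is superharmonic, $h_A\le2nh/\thit$. By Cauchy--Schwarz, $(x\cdot h)^2\le L_\Gamma(x)\Gamma(z,z)$. Together these give $\E_0Z(Q_t)^2\le24n^2t/\thit$. For $t\le c\,\thit/\delta^2$ with $c$ small, Markov's inequality gives $\Pr_0[Z(Q_t)\ge n/(64\delta)]\le c_0/2$. Hence $d_0(t)\ge c_0/2$.
\end{proof}

\subsection{The complete graph}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(3)]
We may assume that $n$ is large. We show that $|Q_t|$ is concentrated and that its mean approaches the stationary value slowly.

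\paragraph{Concentration.}
Put $\Phi_k(x)=\E_x|Q_k|$ and $\bar p_k(x)=m^{-1}\sum_{v\in S}p_k(x,v)$. The Doob martingale of $|Q_t|$ gives
\[
\Var_0|Q_t|=\sum_{r=1}^t\E_0\Var\big(\Phi_{t-r}(Q_r)\mid Q_{r-1}\big).
\]
We use the Efron--Stein inequality: the variance of a function of independent inputs is at most the sum, over the inputs, of the expected conditional variance given all the other inputs. Here the inputs are the destinations and arrival indicators of slot $r$. Write $k=t-r$.

Fix all inputs except one destination $\xi$, and let $x'\le Q_r$ be the new state without that packet. By~\eqref{eq:tag}, $\Phi_k(Q_r)=\Phi_k(x')+p(\xi)$, where $p=p_k(x',\cdot)$ and $p(\sink)=0$. On $K_n$, superharmonicity of $p$ says that $p(v)\ge b:=n^{-1}\sum_{u\in S}p(u)$ for all $v\in S$. Moreover $\sum_{v\in S}(p(v)-b)=b$ and $p\le1$. The conditional variance is therefore at most
\[
\frac1m\Big(b^2+\sum_{v\in S}(p(v)-b)^2\Big)\le\frac{2b}m\le\frac{2\bar p_k(Q_r)}m .
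\]
The arrival indicator at $u$ similarly contributes at most $p_k(Q_r,u)/m$. Since $Q_r$ is stochastically below $\pi$, Lemmas~\ref{lem:tail} and~\ref{lem:survive} give
\[
\Var_0|Q_t|\le3\sum_{k\ge0}\E_\pi\bar p_k\le3\sum_{k\ge0}\min\big\{1,\ e^{2-k/(32\Lambda)}+3\sqrt n\,e^{-ck/\Lambda}\big\}\le U:=\frac{C_2\,n\log n}{\delta^2},
\]
for a universal $C_2\ge1$. Letting $t\to\infty$ shows that $\Var_\pi|Q|\le U$ as well.

\paragraph{The mean.}
On $K_n$ we have $\Gamma=\frac mn(I+\one^T\one)$, so $L_\Gamma(x)=\frac mn\big(|x|^2+\sum_vx(v)^2\big)$. In~\eqref{eq:quad}, the second term is $|\iota|-|\iota|^2/m+O(1)$, the third is $(m-|\iota|)(1-2/n)$, and the fourth is $O(1)$. Thus, uniformly in $x$ and $\delta$,
\begin{equation}\label{eq:Kn}
\cD_\Gamma(x)=-2\delta|x|+m-|\iota|^2/m+O(1).
\end{equation}
Let $M=\E_\pi|Q|$. Since $\E_\pi|\iota|^2/m\le\E_\pi|\iota|=m\delta\le m/2$, averaging~\eqref{eq:Kn} gives $M\ge n/(5\delta)$.

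Couple the process started at $0$ with a stationary copy so that $Q_t\le Q_t^*$. Put
\[
f_t=M-\E|Q_t|,\qquad\Delta_t=\E[L_\Gamma(Q_t^*)-L_\Gamma(Q_t)].
\]
The process $Q_t$ has at least as many empty queues as $Q_t^*$, so~\eqref{eq:Kn} implies
\[
\Delta_t-\Delta_{t+1}=\E[\cD_\Gamma(Q_t)-\cD_\Gamma(Q^*_t)]\le2\delta f_t+C.
\]
For $x\le x^*$, the difference $L_\Gamma(x^*)-L_\Gamma(x)$ lies between $\frac12$ and $2$ times $|x^*|^2-|x|^2$. Together with the variance bound, this gives
\begin{equation}\label{eq:sandwich}
\tfrac12(Mf_t-U)\le\Delta_t\le4Mf_t+2U.
\end{equation}
The left inequality yields $2\delta f_t\le(20\delta^2/n)(\Delta_t+U/2)$. For large $n$ the additive constant $C$ is at most $(20\delta^2/n)U/2$. Hence
\[
\Delta_{t+1}+U\ge(1-20\delta^2/n)(\Delta_t+U).
\]
Since $\Delta_0\ge M^2/2$, for $t\le n\log n/(100\delta^2)$ we obtain $\Delta_t\ge n^{-1/4}M^2/2-U$. The right inequality in~\eqref{eq:sandwich} then gives $f_t\ge cn^{3/4}/\delta$.

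Finally, apply Chebyshev's inequality to $|Q_t|$ and $|Q_t^*|$ at the threshold $M-f_t/2$. It gives $d_0(t)\ge1-8U/f_t^2\ge1-Cn^{-1/2}\log n$.
\end{proof}

\section{Consequences for algorithms and open questions}\label{sec:future}

The solver of~\cite{GB} estimates $\eta$ from the occupancy of the queues after a burn-in period. Corollary~\ref{cor:mix} shows that a burn-in of $O(\Lambda\log(2\thit/(\delta\epsilon)))$ slots from empty queues brings the whole state within $\epsilon$ of stationarity. At a fixed distance from the critical rate this is $O(\thit\log(2\thit/\epsilon))$, and it is polylogarithmic in $n$ when $H$ is bounded and $\thit$ is polynomial in $n$. Our lower bounds concern the law of the whole state, so estimating a single coordinate of $\eta$ may take less time.

Our bounds match in the worst case, but we have not determined the order of $\gamma$ for every network and every $\delta$. We also do not know whether $\log(2\thit/\delta)$ can be replaced by $\log n$ in the mixing time from the empty state. Finally, Lemma~\ref{lem:contract} relies on the symmetry of $\cE$, so an extension to directed graphs would need a different argument at that step.

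\end{document}
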